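# A Logarithmic Approximation Threshold for Network Flows with Adjustable Wasserstein Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flow networks in which each customer is protected by a Wasserstein distributionally robust chance constraint (DRCC) whose risk tolerance is a decision. We ask how well the risks can be allocated in polynomial time. The answer depends on one number $\kappa$, which compares the spread of the largest samples with the Wasserstein radius, and not on the size of the network. When risk has a linear price, we obtain the ratio $2+\ln\kappa$, up to an arbitrarily small discretization error. Our algorithm also generates polynomially many valid inequalities that bring the integrality gap down to this value, whereas convexifying each DRCC separately can leave a gap of order $\sqrt\kappa$. When risk is minimized under a hard cap on the shipping cost, we obtain the ratio $\ln\kappa+\ln\ln\kappa+O(1)$. Both problems are NP-hard to approximate within $\ln\kappa-O(\ln\ln\kappa)$, even on transportation networks with four samples per customer.

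## 1. Introduction

A planner who ships goods before demands are known often promises each customer a service level. If customer $j$ receives $T_jx$ units and has random demand $\xi_j$, the promise is the chance constraint $\mathbb P(T_jx\ge\xi_j)\ge1-\alpha_j$. When only samples are available, it can be imposed for every distribution in an ambiguity set $\mathcal D_j$, which gives a distributionally robust chance constraint (DRCC). Zhang (2023) makes the tolerances $\alpha_j$ decision variables, so that the model also decides which customers bear the risk when supply is scarce.

We study this model on a directed network with customer nodes $J$ and other nodes $I$. Arc $e$ has cost $c_e\ge0$, finite capacity $u_e\ge0$ and gain $\gamma_e>0$. The net inflow at node $i$ and the set of admissible flows are

$$T_ix=\sum_{e\text{ enters }i}\gamma_ex_e-\sum_{e\text{ leaves }i}x_e,\qquad \mathcal X=\{x:\ 0\le x\le u,\ T_ix\ge b_i,\ i\in I\}.$$

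Given bounds $\bar\alpha_j\in(0,1)$, we call $(x,\alpha)$ *feasible* if $x\in\mathcal X$ and

$$\inf_{f\in\mathcal D_j}\mathbb P_f(T_jx\ge\xi_j)\ge1-\alpha_j,\qquad 0\le\alpha_j\le\bar\alpha_j,\qquad j\in J.$$

With risk prices $p_j>0$, we consider the *priced* problem

$$z_0:=\min\{c^\top x+p^\top\alpha:\ (x,\alpha)\text{ feasible}\}\tag{1}$$

and the *capped* problem

$$\min\{p^\top\alpha:\ (x,\alpha)\text{ feasible},\ c^\top x\le C\}.\tag{2}$$

In a *transportation instance*, $I$ consists of suppliers with capacities $-b_i$. Each supplier has a unit-gain arc to each customer, and arc capacities are redundant. Problem (1) on these instances is the main test problem of Zhang (2023). All data are rational.

### 1.1. Motivation and Related Literature

Zhang (2023) gives exact mixed-integer reformulations of risk-adjustable DRCCs and proves strong NP-hardness. That reduction uses general linear constraints and Wasserstein balls of radius zero. It leaves open what a positive radius is worth computationally on the networks where the model is applied.

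Adjustable risks also arise in the optimized Bonferroni approximation of a joint chance constraint. Xie et al. (2022) prove that this approximation is strongly NP-hard in general and identify tractable cases. Chen et al. (2023) study its conservatism over Wasserstein balls. For a fixed tolerance, Xie (2021) and Chen et al. (2024) derive exact reformulations, and Wang et al. (2026) develop sequential convex approximations. We know of no earlier approximation guarantee for (1) or (2).

The closest algorithmic work concerns the transportation problem with market choice (Damcı-Kurt et al. 2015), where each customer is either served or rejected at a penalty. This corresponds to (1) with radius zero and two-point demands. For integer data and $n$ customers, Aardal and Le Bodic (2014) obtain the ratio $O(\log n+\log\max_e c_e)$ from a result of Bar-Ilan et al. (2001), and the ratio 5 for metric costs. Their reductions also imply that, for general costs, the ratio must grow with $n$ unless P = NP. We show that a positive radius removes the dependence on both $n$ and the costs, for arbitrary samples.

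We use several classical tools. Substitution effects in network flows go back to Gale and Politof (1981), and our lattice argument is that of Topkis (1978). The form of our inequalities and the greedy covering method come from Nemhauser and Wolsey (1981) and Wolsey (1982). The potential argument in Section 3.3 is the relative greedy analysis, as in Nutov and Shalom (2018, Theorem 4). What is new is a supermodular function whose initial excess is controlled by the radius, together with a way of keeping the logarithmic guarantee under a cost cap.

### 1.2. Main Contributions

Let $\xi_j^1\ge\dots\ge\xi_j^{N_j}$ be the samples of customer $j$, and let $\epsilon_j>0$ be its radius. Define

$$R_j=\xi_j^1-\xi_j^{\lceil\bar\alpha_jN_j\rceil},\qquad \kappa=\max\Big\{1,\ \max_{j\in J}\frac{\bar\alpha_jR_j}{\epsilon_j}\Big\}.$$

Unless P = NP, the best polynomial-time ratio for each of (1) and (2) is

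$$\ln\kappa\pm O(\ln\ln\kappa)\qquad\text{as }\kappa\to\infty.$$

This follows from three results. First, Theorem 1 gives the lower bound. Second, Theorem 2 gives the ratio $(1+\eta)(2+\ln\kappa)$ for (1), for any $\eta>0$, together with a linear program that certifies it. The factor multiplies only the risk cost of the optimum. Third, Theorem 3 gives the same leading term for (2) without exceeding the cap. For example, with bounded demands, $N$ samples per customer and radii of order $N^{-1/2}$, problem (1) has a $(\frac12\ln N+O(1))$-approximation on every network.

Section 2 contains the hardness result and the properties of a single DRCC that we need. Sections 3 and 4 treat the priced and capped problems. Section 5 concludes, and Appendix A proves a set cover lemma.

## 2. Wasserstein Ambiguity and Preliminary Results

### 2.1. Wasserstein Ambiguity and Hardness of Approximation

The set $\mathcal D_j$ contains all distributions on $\mathbb R$ within type-1 Wasserstein distance $\epsilon_j$ of the empirical distribution of customer $j$. We omit the index $j$ when discussing one customer.

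**Proposition 1 (Adapted from Theorem 2 in Chen et al. 2024).** *For $\epsilon>0$ and $\alpha\in(0,1)$, we have $\inf_{f\in\mathcal D}\mathbb P_f(v\ge\xi)\ge1-\alpha$ if and only if*

$$\int_0^\alpha\big(v-\xi^{\lceil rN\rceil}\big)^+\,dr\ge\epsilon.\tag{3}$$

No $v$ satisfies (3) for all $\alpha>0$, so the tolerance $\alpha=0$ is infeasible.

With a positive radius, even a well-served customer incurs some risk. A reduction from set cover must therefore limit the number of unchosen sets as well as their sizes. The following version of the results of Feige (1998) and Trevisan (2001) does both. It is proved in Appendix A.

**Lemma 1.** *For each integer $m\ge3$, there are positive integers $\Gamma=m^{O(1)}$ and $M=e^mm^{O(1)}$ with the following property. Given a positive integer $K$ and a set system with $\Gamma K$ sets, each of size at most $M$, it is NP-hard to distinguish between:*

- *(Yes) some $K$ sets cover all elements;*
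- *(No) every family of at most $(m-1)K$ sets misses at least $K$ elements.*

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for every sufficiently large $\bar\kappa$. Consider transportation instances with $\kappa\le\bar\kappa$, four samples per customer, $\bar\alpha_j=0.3$, and a common risk price.*

1. *Problems (1) and (2) are NP-hard to approximate within $\ln\bar\kappa-c_0\ln\ln\bar\kappa$.*
2. *If all customers also have the same radius, both are NP-hard to approximate within $\frac12\ln\bar\kappa-c_0\ln\ln\bar\kappa$.*

*Proof of Theorem 1:* Take an instance from Lemma 1, and put $R=2M+1$ and $\epsilon_0=1/(20m\Gamma^2)$. As in Aardal and Le Bodic (2014), we pair each supplier with a customer that competes for its capacity.

- Each set has a supplier of capacity $R+1/(2\Gamma)$ and a *set customer* with samples $(R,0,0,0)$. This customer's radius is $\epsilon_0$ for part 1 and $\epsilon_0/M$ for part 2.
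- Each element has a customer with samples $(1,1,1,1)$ and radius $\epsilon_0/M$.
- A supplier ships for free to its set customer and to the elements of its set. All other arcs cost $2m$. All risk prices are 4.

In the Yes case there are at most $KM$ elements. Assign each to a covering set and ship it two units from that set's supplier. Ship one unit to each of the $K$ chosen set customers and $R+1/(2\Gamma)$ units to every other set customer. This flow uses only free arcs and respects the capacities. By (3), the three kinds of customers can have tolerances $\epsilon_0/M$, $\frac14+\epsilon_0$ and $2\Gamma\epsilon_0$, respectively. All three are at most $0.3$. The objective is at most

$$4\big[K\epsilon_0+K(\tfrac14+\epsilon_0)+2\Gamma^2K\epsilon_0\big]\le(1+1/m)K.$$

In the No case, suppose a feasible solution has $c^\top x+p^\top\alpha\le(m-1)K$. Call a set *chosen* if its set customer receives less than $R$. The empirical distribution lies in the ambiguity set, so such a customer has tolerance at least $\frac14$. Thus at most $(m-1)K$ sets are chosen, and they miss at least $K$ elements.

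Let $n'\le\Gamma K$ be the number of unchosen sets. Their set customers and the missed elements together receive at least $n'R+K$ units. All free arcs into these customers start at the $n'$ unchosen suppliers, whose total capacity is at most $n'R+K/2$. Hence at least $K/2$ units travel at cost $2m$. This costs at least $mK$, a contradiction.

Since $(m-2)(1+1/m)\le m-1$, an $(m-2)$-approximation for (1) distinguishes the two cases. So does one for (2) with $C=0$. Finally, for an absolute constant $c_1$, we have $\kappa\le e^mm^{c_1}$ in part 1 and $\kappa\le e^{2m}m^{c_1}$ in part 2. Take $m=\lfloor\ln\bar\kappa-c_1\ln\ln\bar\kappa\rfloor$ and $m=\lfloor\frac12(\ln\bar\kappa-c_1\ln\ln\bar\kappa)\rfloor$, respectively. ∎

**Remark 1.** The numerical data in this reduction depend only on $m$. Thus the transportation model of Zhang (2023) is strongly NP-hard with a fixed, common, positive radius.

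### 2.2. Preliminary Results for the Worst-Case Value-at-Risk

For $\alpha\in(0,\bar\alpha]$, let $t(\alpha)$ be the least $v$ satisfying (3). This is the worst-case value-at-risk, and the DRCC reads $Tx\ge t(\alpha)$. The function $t$ is nonincreasing. At rational arguments it can be computed exactly, by solving a piecewise linear equation.

**Lemma 2.** *The function $s(\alpha):=t(\alpha)-\epsilon/\alpha$ is nonincreasing on $(0,\bar\alpha]$ and takes values in $[\xi^1-R,\ \xi^1]$.*

*Proof of Lemma 2:* Let $\Phi(a,v)=\int_0^1(v-\xi^{\lceil arN\rceil})^+dr$, so that $\Phi(a,t(a))=\epsilon/a$. The function $\Phi$ is nondecreasing in $a$ and 1-Lipschitz in $v$. For $a<a'$,

$$\epsilon/a\le\Phi(a',t(a))\le\epsilon/a'+t(a)-t(a'),$$

which gives $s(a)\ge s(a')$. The range follows by evaluating $v-\xi^1\le\Phi(a,v)\le(v-\xi^1+R)^+$ at $v=t(a)$. ∎

## 3. Risk-Adjustable DRCCs with Priced Risks

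We begin with a mixed-integer linear program (MILP) and its relaxation. From a fractional solution we construct an auxiliary flow problem in which shortages are paid for with extra risk. Its value function yields both the valid inequalities and the algorithm.

### 3.1. A Mixed-Integer Formulation

Fix $\eta>0$ with $1/\eta$ an integer. Let $\bar v_j=\sum_{e\text{ enters }j}\gamma_eu_e$. By Lemma 2, every feasible tolerance satisfies $\epsilon_j/\alpha_j\le\bar v_j-\xi_j^1+R_j$. Let $\mathcal A_j$ contain the numbers $\bar\alpha_j(1+\eta)^{-\ell}$, $\ell=0,1,\dots$, that satisfy this inequality. Its encoding length is polynomial in the input length and $1/\eta$, and "polynomial" has this meaning from now on.

Rounding feasible tolerances up to the sets $\mathcal A_j$ preserves feasibility and multiplies the risk cost by at most $1+\eta$. Define

$$\mathcal Q=\Big\{(x,y):\ x\in\mathcal X,\ y\ge0,\ \sum_{a\in\mathcal A_j}y_{ja}=1,\ T_jx\ge\sum_{a\in\mathcal A_j}t_j(a)y_{ja},\ j\in J\Big\}$$

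and $F(y)=\sum_{j,a}p_ja\,y_{ja}$. The polytope $\mathcal Q$ is nonempty exactly when (1) is feasible, which we assume. The MILP

$$\min\{c^\top x+F(y):\ (x,y)\in\mathcal Q,\ y\text{ binary}\}\tag{4}$$

has value between $z_0$ and $(1+\eta)z_0$.

**Remark 2.** Replacing each DRCC by its convex hull can leave a gap of order $\sqrt\kappa$. Take one supplier of capacity 1, free shipping, and one customer with samples $(1,0,0,0)$, $p=1$, $\bar\alpha=0.3$ and $\epsilon\le1/40$. Then $\kappa=0.3/\epsilon$ and $z_0=\frac14+\epsilon$. The pairs $(v,\alpha)=(\frac12,0.3)$ and $(1+\sqrt\epsilon,\sqrt\epsilon)$ satisfy (3). Mixing them with weights $2\sqrt\epsilon$ and $1-2\sqrt\epsilon$ gives $v\le1$ and $\alpha\le1.6\sqrt\epsilon$. The gap is therefore at least $\sqrt\kappa/4$.

### 3.2. A Supermodular Shortage Problem and Valid Inequalities

Call $(\hat x,\hat y)\in\mathcal Q$ an *anchor* if each vector $\hat y_j$ has at most two positive entries. Any point of $\mathcal Q$ can be made an anchor without changing $x$ or increasing $F$. To do so, fix $x$ and take a basic optimal solution of the two-constraint linear program in each $y_j$.

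Fix an anchor and define

$$a_j^0=\sum_aa\,\hat y_{ja},\qquad\hat a_j=\max\{a:\hat y_{ja}>0\},\qquad h_j=t_j(\hat a_j),\qquad L_j=\frac{p_j\hat a_j^2}{\epsilon_j}.$$

Then $p^\top a^0=F(\hat y)$ and $T_j\hat x\ge h_j$. For a vector $a$ with $0<a_j\le\bar\alpha_j$ and a scalar $\nu\ge0$, let

$$\mathcal P(a)=\big\{(x,d):\ x\in\mathcal X,\ T_jx+d_j\ge t_j(a_j),\ 0\le d_j\le(t_j(a_j)-h_j)^+,\ j\in J\big\},$$

$$U_\nu(a)=\min\{\nu c^\top x+L^\top d:\ (x,d)\in\mathcal P(a)\}.$$

Customer $j$ may thus fall short of its requirement at unit price $L_j$, but a shortage may not take its delivery below $h_j$. The set $\mathcal P(a)$ is never empty, since it contains $\hat x$ with every $d_j$ at its upper bound.

The next proposition is where the radius enters. The price $L_j$ is high enough to pay for any permitted shortage, and low enough that the anchor is not too expensive.

**Proposition 2.**

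1. *From any $(x,d)\in\mathcal P(a)$, one can compute a feasible $(x,\alpha)$ with $p^\top\alpha\le p^\top a+L^\top d$.*
2. *There is $\hat d$ with $(\hat x,\hat d)\in\mathcal P(a^0)$ and $L^\top\hat d\le\kappa F(\hat y)$.*

*Proof of Proposition 2:* We treat one customer at a time.

For part 1, if $a\ge\hat a$, then $d=0$ and we take $\alpha=a$. Otherwise take $\alpha=\min\{\hat a,\ a+\hat a^2d/\epsilon\}$, so that $p\alpha\le pa+Ld$. If $\alpha=\hat a$, then $Tx\ge t(a)-d\ge h=t(\alpha)$. If $\alpha<\hat a$, Lemma 2 gives

$$t(a)-t(\alpha)\ge\frac{\epsilon(\alpha-a)}{a\alpha}\ge\frac{\epsilon(\alpha-a)}{\hat a^2}=d,$$

so again $Tx\ge t(\alpha)$.

For part 2, let $A$ be a random tolerance with distribution $\hat y_j$, and let $\lambda=\mathbb P(A=\hat a)$. The other value of $A$, if any, is at most the mean $a^0$. Lemma 2 therefore gives $\mathbb E\,s(A)\ge s(a^0)-\lambda R$. Jensen's inequality gives $\mathbb E[\epsilon/A]\ge\epsilon/a^0$. Hence

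$$T\hat x\ge\mathbb E\,t(A)\ge t(a^0)-\lambda R.$$

Set $\hat d=(t(a^0)-T\hat x)^+$. It satisfies its upper bound because $T\hat x\ge h$. Moreover,

$$L\hat d\le p\cdot\frac{\hat aR}{\epsilon}\cdot\lambda\hat a\le\kappa\,pa^0.$$

Summing over the customers completes the proof. ∎

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

**Proposition 3.** *For every $\nu\ge0$, the function $U_\nu$ is nonincreasing and supermodular:*

$$U_\nu(a\vee a')+U_\nu(a\wedge a')\ge U_\nu(a)+U_\nu(a').$$

*Proof of Proposition 3:* Put $v_j=t_j(a_j)$ and dualize the node constraints. Linear programming duality gives $U_\nu(a)=V(v):=\max_{\mu\ge0}\Psi(\mu,v)$, where

$$\begin{aligned}\Psi(\mu,v)={}&\sum_{i\in I}b_i\mu_i-\sum_{e=(i,k)}u_e(\gamma_e\mu_k-\mu_i-\nu c_e)^+\\&+\sum_{j\in J}\big[\mu_jv_j-(\mu_j-L_j)^+(v_j-h_j)^+\big].\end{aligned}$$

Each arc term, with its sign, is a concave function of $\gamma_e\mu_k-\mu_i$ and is thus supermodular. The term of customer $j$ equals

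$$\min\{\mu_j,L_j\}\,v_j+(\mu_j-L_j)^+\min\{v_j,h_j\}.$$

Each summand is a nonnegative nondecreasing function of $\mu_j$ times a nondecreasing function of $v_j$. Hence $\Psi$ is supermodular in $(\mu,v)$ and nondecreasing in $v$.

If $\mu$ and $\mu'$ attain $V(v)$ and $V(v')$, then

$$V(v)+V(v')\le\Psi(\mu\vee\mu',v\vee v')+\Psi(\mu\wedge\mu',v\wedge v')\le V(v\vee v')+V(v\wedge v').$$

So $V$ is supermodular and nondecreasing. The nonincreasing maps $t_j$ reverse the order and exchange $\vee$ with $\wedge$, which gives the claim. ∎

An *item* is a pair $\sigma=(j,a)$ with $a\in\mathcal A_j$, and its *weight* is $w_\sigma=p_ja$. For a set $S$ of items, let $w(S)$ be its total weight. Let $a(S)_j$ be the maximum of $a_j^0$ and all $a$ with $(j,a)\in S$. Then

$$p^\top a(S)\le F(\hat y)+w(S).\tag{5}$$

We abbreviate $U_\nu(a(S))$ to $U_\nu(S)$. Since $a(S\cup S')=a(S)\vee a(S')$ and $a(S\cap S')\le a(S)\wedge a(S')$, this set function is nonincreasing and supermodular. Every such set function $H$ satisfies

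$$H(S)-H(S')\le H(S)-H(S\cup S')\le\sum_{\sigma\in S'}\big[H(S)-H(S\cup\{\sigma\})\big].\tag{6}$$

Let $\Delta_\sigma(S)=U_1(S)-U_1(S\cup\{\sigma\})$.

**Proposition 4.** *For every set $S$ of items, the following inequality is valid for the MILP (4):*

$$c^\top x+\sum_\sigma\Delta_\sigma(S)\,y_\sigma\ge U_1(S).\tag{7}$$

*Proof of Proposition 4:* Let $(x,y)$ be feasible for (4), and let $S'$ be the support of $y$. Then $(x,0)\in\mathcal P(a(S'))$, so $U_1(S')\le c^\top x$. Apply (6) with $H=U_1$. ∎

### 3.3. The Algorithm and Its Guarantee

The algorithm has three steps.

1. Compute an anchor that minimizes $c^\top x+2\kappa F(y)$ over $\mathcal Q$. Set $S_0=\emptyset$.
2. For $k=0,1,\dots$, compute $r_k=\max_\sigma\Delta_\sigma(S_k)/w_\sigma$. If $r_k>1$, add a maximizing item to obtain $S_{k+1}$. Otherwise stop, with $k^*=k$.
3. Take a minimizer for $U_1(S_{k^*})$ and convert it to a feasible $(x,\alpha)$ by Proposition 2.

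No item is added twice, so the algorithm solves polynomially many linear programs. Let $\mathcal Q^+$ be $\mathcal Q$ strengthened by the inequalities (7) for $S_0,\dots,S_{k^*}$.

**Theorem 2.** *The output satisfies*

$$c^\top x+p^\top\alpha\le c^\top x'+(2+\ln\kappa)F(y')\qquad\text{for all }(x',y')\in\mathcal Q^+.\tag{8}$$

*Consequently, for every feasible $(x',\alpha')$,*

$$c^\top x+p^\top\alpha\le c^\top x'+(1+\eta)(2+\ln\kappa)\,p^\top\alpha'.$$

*Moreover, the minimum of $c^\top x+F(y)$ over $\mathcal Q^+$ lies between $z_0/(2+\ln\kappa)$ and $(1+\eta)z_0$.*

*Proof of Theorem 2:* Fix $(x',y')\in\mathcal Q^+$. Put $C'=c^\top x'$, $F'=F(y')>0$ and $g_k=U_1(S_k)-C'$. Inequality (7) gives

$$g_k\le\sum_\sigma\Delta_\sigma(S_k)y'_\sigma\le r_kF'.\tag{9}$$

Define $\psi(g)=g$ for $g\le F'$, and $\psi(g)=F'+F'\ln(g/F')$ for $g>F'$. This function is concave, with derivative $1/\max\{1,g/F'\}$. For $k<k^*$, (9) and $r_k>1$ show that the derivative at $g_k$ is at least $1/r_k$. Therefore

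$$\psi(g_k)-\psi(g_{k+1})\ge\frac{g_k-g_{k+1}}{r_k}=w(S_{k+1})-w(S_k).$$

At termination, (9) gives $g_{k^*}\le F'$, so $\psi(g_{k^*})=g_{k^*}$. Summing over $k$ and bounding $\psi$ by its tangent at $\kappa F'$ yields

$$g_{k^*}+w(S_{k^*})\le\psi(g_0)\le F'\ln\kappa+g_0/\kappa.$$

Part 2 of Proposition 2 gives $g_0\le c^\top\hat x+\kappa F(\hat y)-C'$. By part 1 and (5),

$$\begin{aligned}c^\top x+p^\top\alpha&\le C'+g_{k^*}+w(S_{k^*})+F(\hat y)\\&\le C'+F'\ln\kappa+\frac{c^\top\hat x+2\kappa F(\hat y)-C'}{\kappa}.\end{aligned}$$

By the choice of anchor, the last fraction is at most $2F'$. This proves (8).

By Proposition 4, rounding up any feasible $(x',\alpha')$ gives a point of $\mathcal Q^+$ with $F(y')\le(1+\eta)p^\top\alpha'$. The remaining claims follow from this fact, (8), and $c^\top x'\ge0$. ∎

**Remark 3.** The proof of Theorem 1 applies also to algorithms that only estimate $z_0$. Unless P = NP, no relaxation that can be built and solved in polynomial time improves the leading term $\ln\kappa$ of this gap.

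## 4. Risk-Adjustable DRCCs with a Cost Cap

The row $c^\top x\le C$ is not a network constraint, so Proposition 3 does not apply once it is added. Dualizing the row gives a supermodular function for each multiplier $\nu$. We then need one set of items that works for all multipliers at once, and these range over a number of scales that grows with the input. We show that a sliding window of $O(\log\kappa)$ scales suffices, because a set of small weight can handle all larger multipliers.

Let $q=6+\lceil4\log_2\kappa\rceil$.

**Theorem 3.** *Given $C\ge0$ and $B_0>0$, a polynomial-time algorithm does one of the following. It either correctly reports that no feasible solution has $c^\top x\le C$ and $p^\top\alpha\le B_0$, or it returns a feasible solution with*

$$c^\top x\le C,\qquad p^\top\alpha\le(1+\eta)\big(6+\ln(q\kappa)\big)B_0.$$

*Proof of Theorem 3:* Put $B=(1+\eta)B_0$ and $\tau=1+\ln(q\kappa)$. We have $\tau\le q\kappa$, $2^{q/2}\ge8\kappa^2$ and $2^{q/2}\ge q$. Hence

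$$2^{q-1}\ge4q\kappa^2\ge2+\tau\kappa.\tag{10}$$

Assume that a feasible solution meets both bounds, and let $S^*$ be the items obtained by rounding up its tolerances. Then $w(S^*)\le B$. We show that every step below succeeds under this assumption, so any failure justifies the negative report.

*Setup.* Find an anchor with $c^\top\hat x\le C$ and $F(\hat y)\le B$. From now on, use only items of weight at most $B$. These include all items of $S^*$. Define

$$G_\nu(S)=U_\nu(S)-\nu C=\min\{L^\top d+\nu(c^\top x-C):\ (x,d)\in\mathcal P(a(S))\}.$$

By Proposition 2, the definition of $S^*$, and $L^\top d\ge0$, respectively,

$$G_\nu(\emptyset)\le\kappa B,\qquad G_\nu(S^*)\le0,\qquad G_{\nu'}(S)\le\frac{\nu'}{\nu}G_\nu(S)\quad\text{for }\nu'\ge\nu>0.\tag{11}$$

The linear program

$$\min\{L^\top d:\ (x,d)\in\mathcal P(a(S)),\ c^\top x\le C\}\tag{12}$$

is feasible for every $S$, because it admits the flow $\hat x$. Its encoding length is polynomially bounded, uniformly in $S$. Thus there is a computable $\bar\nu>0$ of polynomial encoding length that bounds an optimal multiplier of its last row for every $S$. The value of (12) equals $\max_{0\le\nu\le\bar\nu}G_\nu(S)$.

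The algorithm proceeds in rounds. It maintains a multiplier $\nu>0$ and a set $Z$ of items with

$$w(Z)\le2B,\qquad G_{\nu'}(Z)\le0\quad\text{for all }\nu'\in(2^q\nu,\bar\nu].\tag{13}$$

Initially $\nu=2^{-q}\bar\nu$ and $Z=\emptyset$.

*Covering the window.* In each round, define

$$H(S)=\sum_{i=0}^{q-1}\big(G_{2^i\nu}(S)\big)^+.$$

For each function $G$ in this sum, adding $\sigma$ to $S$ lowers $G^+$ by $\min\{G(S)^+,\ G(S)-G(S\cup\{\sigma\})\}$. This quantity is nonnegative and nonincreasing in $S$. Hence $H$ is nonincreasing and supermodular. By (11), $H(\emptyset)\le q\kappa B$ and $H(S^*)=0$.

Start from $S=\emptyset$. While $H(S)>B$, add an item $\sigma$ that lowers $H$ by at least $w_\sigma H(S)/B$. Such an item exists by (6) with $S'=S^*$. Throughout, $H(S)\le q\kappa B\,e^{-w(S)/B}$, so $w(S)<B\ln(q\kappa)$ before the last addition. The final set has $w(S)\le\tau B$ and $H(S)\le B$. The last inequality of (11) then gives

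$$G_{\nu'}(S)\le2B\qquad\text{for all }\nu'\in[\nu,2^q\nu].\tag{14}$$

Let $(x,d)$ attain $G_\nu(S)\le B$. There are two cases.

*Case 1: $L^\top d\le2B$.* The affine function $\nu'\mapsto L^\top d+\nu'(c^\top x-C)$ is at most $2B$ at both $0$ and $\nu$. So (14) extends to $[0,\nu]$. Together with (13) and monotonicity, this gives $G_{\nu'}(S\cup Z)\le2B$ on all of $[0,\bar\nu]$.

Solve (12) for $S\cup Z$ and apply part 1 of Proposition 2. The resulting flow costs at most $C$. By (5), the risk cost is at most

$$F(\hat y)+w(S)+w(Z)+2B\le(5+\tau)B=\big(6+\ln(q\kappa)\big)B.$$

We return this solution.

*Case 2: $L^\top d>2B$.* Now $\nu(c^\top x-C)<-B$. Put $\tilde\nu=2^{q-1}\nu$. Evaluating the objective of $G_{\tilde\nu}(S)$ at the same point $(x,d)$ gives

$$G_{\tilde\nu}(S)\le B-(2^{q-1}-1)B=(2-2^{q-1})B.$$

Split $S$ into blocks, closing a block as soon as its weight reaches $B$. If $S$ is empty, use one empty block. This gives blocks $Z_1,\dots,Z_n$ with $n\le\tau+1$, each of weight at most $2B$. Supermodularity, (10) and (11) imply

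$$\sum_{\ell=1}^nG_{\tilde\nu}(Z_\ell)\le(n-1)G_{\tilde\nu}(\emptyset)+G_{\tilde\nu}(S)\le(\tau\kappa+2-2^{q-1})B\le0.$$

Some block therefore has $G_{\tilde\nu}(Z_\ell)\le0$. By (11), the same holds for every larger multiplier. Replace $Z$ by this block, replace $\nu$ by $\nu/2$, and discard $S$. This restores (13), and a new round begins.

Case 2 requires $\nu C>B$. Since $\nu$ is halved each time, Case 1 occurs after polynomially many rounds. ∎

**Remark 4.** Section 3.1 gives a positive lower bound on every feasible tolerance. We can therefore try all relevant values of $B_0$ on a geometric grid of ratio $1+\eta$. Taking $\eta=1/q$ gives the ratio $\ln\kappa+\ln\ln\kappa+O(1)$ for (2) as $\kappa\to\infty$.

**Remark 5.** Theorem 3 also covers the optimized Bonferroni model, which minimizes $c^\top x$ subject to $\sum_j\alpha_j\le B_0$. Suppose this model is feasible, set $p_j=1$, and bisect on $C$. The resulting flow costs at most the optimum plus any prescribed additive tolerance. Its total risk exceeds $B_0$ by at most the factor in Theorem 3. The instances of Theorem 1 show that the leading term of this factor is optimal unless P = NP.

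## 5. Conclusions

We determined the approximability of risk-adjustable DRCCs on flow networks up to lower-order terms. The threshold is $(1+o(1))\ln\kappa$, whether risk is priced or the shipping cost is capped. The radius bounds the price of converting a shortage into extra risk, and the network makes the resulting cost supermodular. For priced risks, this also gives a polynomial-size linear relaxation with an asymptotically optimal gap.

Our results assume linear risk costs and right-hand side uncertainty, and we have not tested the inequalities (7) computationally. For transportation instances in which both the price and the radius are common to all customers, the threshold is $\Theta(\log\kappa)$. Its leading constant lies between $\frac12$ and $1$, and we leave its value open.

## References

Aardal K, Le Bodic P (2014) Approximation algorithms for the transportation problem with market choice and related models. arXiv:1410.1409.

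Bar-Ilan J, Kortsarz G, Peleg D (2001) Generalized submodular cover problems and applications. *Theoret. Comput. Sci.* 250.

Chen Z, Kuhn D, Wiesemann W (2023) On approximations of data-driven chance constrained programs over Wasserstein balls. *Oper. Res. Lett.* 51.

Chen Z, Kuhn D, Wiesemann W (2024) Data-driven chance constrained programs over Wasserstein balls. *Oper. Res.* 72.

Damcı-Kurt P, Dey SS, Küçükyavuz S (2015) On the transportation problem with market choice. *Discrete Appl. Math.* 181.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45.

Gale D, Politof T (1981) Substitutes and complements in network flow problems. *Discrete Appl. Math.* 3.

Nemhauser GL, Wolsey LA (1981) Maximizing submodular set functions: Formulations and analysis of algorithms. *Ann. Discrete Math.* 11.

Nutov Z, Shalom E (2018) Approximating activation edge-cover and facility location problems. arXiv:1812.09880.

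Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26.

Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. *Proc. 33rd ACM STOC*.

Wang Y, Jiang N, Shen H (2026) On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2.

Xie W (2021) On distributionally robust chance constrained programs with Wasserstein distance. *Math. Program.* 186.

Xie W, Ahmed S, Jiang R (2022) Optimized Bonferroni approximations of distributionally robust joint chance constraints. *Math. Program.* 191.

Zhang Y (2023) Integer programming approaches for distributionally robust chance constraints with adjustable risks. arXiv:2303.15282.

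## Appendix A: Set Cover with Few Sets of Bounded Size

We follow the partition-system construction of Feige (1998), with constant parameters as in Trevisan (2001). Pairwise independent tests keep the sets small. The notation in this appendix is local.

We use the following consequence of the PCP theorem and parallel repetition (Raz 1998; Feige 1998, Section 2). There is a constant $\beta\in(0,1)$ such that the following holds for each fixed integer $r\ge1$. A *label cover instance* is a bipartite graph with left degree $3^r$ and right degree $5^r$, label sets $\Sigma$ and $\Lambda$ of sizes $7^r$ and $2^r$, and a map $\pi_e:\Sigma\to\Lambda$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. It is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\beta^r$.

*Proof of Lemma 1:* Choose $r=O(\log m)$ with $\beta^r\le m^{-7}$ and $5^r\ge m$. Write $[m]=\{1,\dots,m\}$, and let $K$ be the number of left vertices.

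*Partitions.* We need a family $\Omega$ of functions $\Lambda\to[m]$ with the following property. For every partial function defined on at most $m^2$ labels, some member of $\Omega$ differs from it at all of those labels.

There are at most $(2^rm+1)^{m^2}$ such partial functions. A uniformly random function works for a given one with probability at least $(1-1/m)^{m^2}\ge e^{-m-2}$. By a union bound, a suitable family exists with

$$|\Omega|\le1+e^{m+2}m^2\ln(2^rm+1).$$

Since $m$ is fixed, it can be found by enumeration.

*Construction.* Index the edges at each right vertex by the field $\mathbb F$ of order $5^r$, and fix distinct $\omega_1,\dots,\omega_m\in\mathbb F$. A *test* consists of a right vertex and a pair $(g,g')\in\mathbb F^2$. Its $i$th edge $e_i$ is the edge at that vertex indexed by $g+g'\omega_i$. There are $15^rK\ge2mK$ tests. In a uniformly random test, each $e_i$ is a uniformly random edge, and any two of them are independent given the right vertex.

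The elements are the pairs (test, $f$) with $f\in\Omega$. There is one set for each left vertex $v$ and label $\ell\in\Sigma$. It contains (test, $f$) if, for some $i$, the edge $e_i$ is incident to $v$ and $f(\pi_{e_i}(\ell))=i$. Thus $\Gamma=7^r=m^{O(1)}$. A given edge occupies a given position in exactly $5^r$ tests, so each set has size at most $M:=15^rm|\Omega|=e^mm^{O(1)}$.

*Yes case.* Choose the $K$ sets given by a labeling that satisfies all edges. Consider an element (test, $f$) whose right vertex has label $\lambda$. It lies in the chosen set of the left endpoint of $e_{f(\lambda)}$.

*No case.* Choose at most $(m-1)K$ sets. They give each left vertex a list of labels. Let $\mathcal L(e)$ be the list at the left endpoint of $e$. For a random test, $\mathbb E\sum_i|\mathcal L(e_i)|\le m(m-1)$. Call a test *light* if this sum is at most $m^2$. By Markov's inequality, at least a fraction $1/m$ of the tests are light.

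Say that positions $i\ne i'$ *collide* if $\pi_{e_i}(\mathcal L(e_i))$ and $\pi_{e_{i'}}(\mathcal L(e_{i'}))$ intersect. To bound collisions, consider the following random labeling, in which all draws are independent. Each left vertex draws a uniform label from its list. Each right vertex draws a uniform incident edge $e'$ and takes the image under $\pi_{e'}$ of a uniform label from $\mathcal L(e')$. An arbitrary label is used whenever a list is empty.

Take a uniformly random edge $e$ and the edge $e'$ drawn by its right endpoint. The pair $(e,e')$ has the law of $(e_i,e_{i'})$. If both lists have size at most $m^2$ and their images intersect, then $e$ is satisfied with probability at least $m^{-4}$. Therefore

$$\mathbb P(\text{the test is light and }i,i'\text{ collide})\le m^4\beta^r\le m^{-3}.$$

Summing over the pairs of positions shows that at least a fraction $1/(2m)$ of the tests are light and have no collision. There are thus at least $K$ such tests.

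For each of them, $\{(\pi_{e_i}(\ell),i):\ i\in[m],\ \ell\in\mathcal L(e_i)\}$ is the graph of a partial function defined on at most $m^2$ labels. Some $f\in\Omega$ differs from it at all these labels, and the element (test, $f$) is then uncovered. Hence at least $K$ elements are missed. ∎
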